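# Recommender regret bounds for regularised bandits and MCTS without visit counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularised Monte Carlo tree search (MCTS) returns estimates of a policy, a value and Q-values at the root of a search tree. Vucetic et al. (2026) measure the error of these estimates by a recommender regret, and show that it concentrates whenever each action is sampled with probability at least $\zeta$. However, their proof, like earlier ones, carries probability bounds through the tree level by level and must control random visit counts at every level. We give a short, self-contained proof that estimates no visit count. The root error is at most the worst leaf error, and each tail of a leaf error takes one application of Markov's inequality. The resulting bound is also stronger. For $K$ actions, depth $H$ and $T$ simulations, it has no factor $T^H$ in front, no loss of $K^{2H}$ in the exponent, and no restriction on the accuracy. Integrating it recovers their bandit upper bounds and improves their expected regret for uniform tree search from $\tilde O(\sqrt{K^{3H}/T})$ to $\tilde O(\sqrt{K^{H}/T})$.

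## 1 Introduction

Reinforcement learning (RL) agents often spend a simulation budget to improve an estimate before acting on it or training against it. Vucetic et al. (2026) call the final estimate a *recommendation*, and call its error, in the geometry of the regulariser, the *simple recommender regret* $\mathcal{SRR}^{f,D}_T$. Their main result (Theorem 5 in their paper) concerns trees with deterministic transitions and deterministic non-leaf rewards. It says that if every action always has sampling probability at least $\zeta$, then there are $C_1,C_2,C_3>0$ such that, at the root,

$$
\mathbb P\left(\mathcal{SRR}^{f,D}_T\ge\epsilon\right)\le C_1(KT)^H\exp\left(-\frac{\zeta^HT\epsilon^2}{K^{2H}C_2}\right)\qquad\text{for }0<\epsilon\le C_3\zeta. \tag{1}
$$

The existing proof treats each node as a bandit, and shows at each level that the children are visited often enough. Yet all reward noise in this model enters at the leaves. Once every leaf has been sampled, the root estimate is a deterministic, non-expansive function of the leaf averages. The number of samples at a leaf need not be estimated either. A leaf is unsampled, or overestimates its mean $\mu$ by at least $x$, exactly when $\sum(Y_t-\mu-x)\ge0$, where the sum runs over its samples $Y_t$. This event has no random denominator, so Chernoff's method applies to it directly.

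This note contributes the following.

- We prove a **stronger form of (1)**, with explicit constants, for all four notions of recommender regret (Theorem 2). The sampling policy may be adaptive, and the tree may grow during the search.
- We deduce the **bandit upper bounds** of Vucetic et al. (2026, Theorem 4) from the case $H=1$ (Theorem 1).
- We **reduce $K^{3H}$ to $K^H$** in their expected regret bounds for uniform tree search (Corollary 3).

Appendices A and B contain the whole proof of (1). It uses no result from the papers cited here.

## 2 Background and related work

### 2.1 Sampling bandit problems

Let $\mathcal A$ be a set of $K$ actions and $\Delta_{\mathcal A}$ its probability simplex. In round $t$, a sampler uses the history $\mathcal H_t$ of earlier rounds to choose $d_t\in\Delta_{\mathcal A}$, draws $a_t\sim d_t$, and observes a reward $Y_t=\mu_{a_t}+\xi_t$ (Pedramfar & Ravanbakhsh, 2025). The noise is $\sigma$-sub-Gaussian for some $\sigma>0$:

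$$
\mathbb E\left[e^{\lambda\xi_t}\mid\mathcal H_t,a_t\right]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{2}
$$

### 2.2 Regularised values and policies

Fix an inverse temperature $\omega>0$ and a regulariser $\Omega:\Delta_{\mathcal A}\to\mathbb R$ that is closed and $\beta$-strongly convex for a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. As in Geist et al. (2019), the value of $Q\in\mathbb R^{\mathcal A}$ is

$$
\Omega^*(Q)=\max_{\pi\in\Delta_{\mathcal A}}\left\{\langle\pi,Q\rangle-\tfrac1\omega\Omega(\pi)\right\}, \tag{3}
$$

and its policy, written $\nabla\Omega^*(Q)$, is the unique maximiser. We convert between norms with

$$
\kappa=\max_{\|u\|_\infty\le1}\|u\|_*.
$$

Thus $\kappa=1$ when $\|\cdot\|_*=\|\cdot\|_\infty$. In general $\kappa\le K\max_a\|\mathbf e_a\|_*$, where the $\mathbf e_a$ are the standard basis vectors.

### 2.3 Prior work in concentration for tree search

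Xiao et al. (2019) introduced entropy-regularised tree search, and Dam et al. (2021) extended it to strongly convex regularisers. The analyses closest to ours are those of Vucetic et al. (2026) and Painter et al. (2023). The latter also start from a lower bound on action probabilities. They obtain bounds of the form $Ce^{-k\epsilon^2T}$ for Boltzmann search, and they allow stochastic transitions. Both proofs are inductions on tail bounds that pass between the visit counts of parents and children (see Remark 1).

Our ingredients have precedents. Reducing every recommender regret to the Q-value error is the approach of Vucetic et al., and the non-expansiveness of regularised backups is standard (Geist et al., 2019). Kaufmann & Koolen (2017, Section 2.1) confine probability to the leaves of a fixed minimax tree and propagate accuracy upwards deterministically. Exponential supermartingales are a standard tool for ratios (de la Peña, 1999; Bercu & Touati, 2008), including bandit sample means (Shin et al., 2019). What we add is to handle action selection, reward noise and tree expansion in a single product, so that no separate bound on a sample size remains to be proved.

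## 3 Recommender regret of sampling bandits

### 3.1 Notions of recommender regret

An estimate $\hat Q$ of a target $Q^\star\in\mathbb R^{\mathcal A}$ gives the recommendations $\hat V=\Omega^*(\hat Q)$ and $\hat\pi=\nabla\Omega^*(\hat Q)$. Their targets $V^\star$ and $\pi^\star$ are obtained from $Q^\star$ in the same way. Table 1 lists the four regrets of Vucetic et al. (2026). The last uses the Bregman divergence

$$
B_\Omega(\hat\pi,\pi^\star)=\Omega(\hat\pi)-\Omega(\pi^\star)-\langle\nabla\Omega(\pi^\star),\hat\pi-\pi^\star\rangle,
$$

whose definition presupposes that $\Omega$ is differentiable at $\pi^\star$.

**Table 1.** Each regret is at most $c\|\hat Q-Q^\star\|_\infty$ (Lemma 4).

| Object $f$ | Regret $\mathcal{SRR}^{f,D}$ | Constant $c$ |
|---|---|---|
| Q-values | $\lVert\hat Q-Q^\star\rVert_*$ | $\kappa$ |
| Value | $\lvert\hat V-V^\star\rvert$ | $1$ |
| Policy (norm) | $\lVert\hat\pi-\pi^\star\rVert$ | $2\omega\kappa/\beta$ |
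| Policy (Bregman) | $B_\Omega(\hat\pi,\pi^\star)$ | $2\omega$ |

We call the first three regrets *norm-based*. Throughout, $c$ is the constant of the regret under discussion.

### 3.2 Upper bounds on the recommender regret

In a bandit, $Q^\star(a)=\mu_a$, and $\hat Q_T(a)$ is the average reward of action $a$ after $T$ rounds. An untried action keeps a fixed default estimate. Let $M$ be the largest error of these defaults.

**Theorem 1 (Expected regret of policies with full support).** *Suppose that $d_t(a)\ge\zeta>0$ for all $a$ and $t\le T$, and that $T\ge\zeta^{-2}$. Then the norm-based and Bregman regrets satisfy, respectively,*

$$
\mathbb E\left[\mathcal{SRR}^{f,D}_T\right]\le c\,\rho_T,\qquad 
\mathbb E\left[\mathcal{SRR}^{\pi,B_\Omega}_T\right]\le\frac{2\omega^2\kappa^2}{\beta}\rho_T^2, \tag{4}
$$

*where*

$$
\rho_T^2=\frac{4\sigma^2(1+\ln 2K)}{\zeta T}+(M^2+4\sigma^2\zeta T)\sqrt{2\zeta T}\,e^{-\zeta T/8}=O\left(\frac{\ln 2K}{\zeta T}\right).
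$$

*The implied constant depends only on $\sigma$ and $M$.*

The proof is in Appendix C.2. Substituting $\kappa=1$ or $\kappa\le K\max_a\|\mathbf e_a\|_*$ gives the two parts of Theorem 4 of Vucetic et al. (2026), with no logarithm of $T$. Their condition $T\ge2\ln(2K/\delta)/\zeta^2$, for a failure probability $\delta$, implies ours. They leave the estimate of an untried action unspecified; here it affects only the exponentially small term.

## 4 Monte Carlo planning for recommendations

Consider a tree with root $s_0$, depth $H$, $K$ actions per node, deterministic transitions $\tau$, deterministic non-leaf rewards $r$, and discount $\gamma\in[0,1]$. We identify each of the $K^H$ leaves with the state-action pair $\ell$ that enters it. The target at a leaf is its mean return, $Q^\star(\ell)=\mu_\ell$. At all other pairs, $Q^\star$ is defined by the backup equation

$$
Q(s,a)=r(s,a)+\gamma\,\Omega^*\big(Q(\tau(s,a),\cdot)\big). \tag{5}
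$$

The search stores a subtree containing $s_0$, which may initially be anything from the root alone to the whole tree. Untried pairs hold arbitrary finite estimates. Simulation $t$ descends from $s_0$, drawing actions from history-dependent policies $d_t(\cdot|s)$, and ends in one of two ways.

- It reaches a leaf $\ell$ and observes $Y_t=\mu_\ell+\xi_t$, where $\xi_t$ satisfies (2) given the history and the trajectory. Then $\hat Q(\ell)$ becomes the average of all observations at $\ell$.
- It *stops early*, at the first non-leaf node that is not yet stored. That node is stored, and the pair entering it receives an arbitrary finite estimate, for instance from a rollout or a network.

The other pairs on the trajectory are then updated by (5), from the bottom up. This is the search of Vucetic et al. (2026), with the leaf model used in the base case of their proof. For $H=1$ it is the bandit of Section 3. Regrets are computed at the root, from $\hat Q_T(s_0,\cdot)$ and $Q^\star(s_0,\cdot)$.

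**Theorem 2 (Concentration of recommender MCTS).** *Suppose that $d_t(a|s)\ge\zeta>0$ for all $s$, $a$ and $t\le T$. For each regret in Table 1, every $T\ge1$ and every $\epsilon>0$,*

$$
\mathbb P\left(\mathcal{SRR}^{f,D}_T\ge\epsilon\right)\le(2K)^H\exp\left(-\frac{\zeta^HT\epsilon^2}{2(c^2\sigma^2+\epsilon^2)}\right). \tag{6}
$$

*In particular, (1) holds for any $C_3>0$, with $C_1=2$ and $C_2=2(c^2\sigma^2+C_3^2)$.*

The proof is in Appendix B. In (6), $\zeta^H$ is a lower bound on the chance that a simulation heads for a given leaf. The prefactor pays for $K^H$ leaves, two tails, and a factor 2 for each of the $H-1$ nodes that may need storing on the way to a leaf. Since (6) holds for all $\epsilon$, one integral turns it into a bound in expectation (Appendix C.1).

**Corollary 3 (Expected regret of recommender MCTS).** *In the setting of Theorem 2, suppose that $\|\hat Q_T(s_0,\cdot)-Q^\star(s_0,\cdot)\|_\infty\le2R_{\max}$ almost surely. Then (4) holds with*

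$$
\rho_T^2=\frac{2(\sigma^2+4R_{\max}^2)(1+H\ln 2K)}{\zeta^HT}.
$$

*Uniform sampling, for which $\zeta=1/K$, minimises this bound. It has expected norm-based regret $\tilde O(\sqrt{K^H/T})$ and expected Bregman regret $\tilde O(K^H/T)$.*

Here $\tilde O$ hides logarithms, $\sigma$, $R_{\max}$ and the conversion constants in (4). Under the same boundedness assumption, Corollary 6 of Vucetic et al. (2026) has $K^{3H}$ in place of $K^H$ and requires a minimum budget.

**Limitations of the analysis.** We reprove the upper bounds only, and do not claim that $K^H$ is optimal among all search algorithms. As in (1), transitions and non-leaf rewards are deterministic. The regulariser is a fixed strongly convex function, so backups whose regulariser changes with the current estimates are not covered.

## 5 Conclusion

Concentration of recommender MCTS follows from two facts: backups do not amplify errors, and each simulation heads for any given leaf with probability at least $\zeta^H$. Using these facts directly removes the visit-count analysis, together with the losses it caused. The bandit and tree search bounds in expectation then follow from the same inequality.

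### AI use statement

This note, including its proofs, was written by an AI model. The proofs have not been formally verified.

## A Supporting theoretical results

The following deterministic facts are standard. We prove them for completeness, without optimising the policy constants.

**Lemma 4 (Regret is controlled by Q-value error).** *Let $\hat Q,Q^\star\in\mathbb R^{\mathcal A}$ and $X=\|\hat Q-Q^\star\|_\infty$. Each regret in Table 1 is at most $cX$. In addition, $B_\Omega(\hat\pi,\pi^\star)\le2\omega^2\kappa^2X^2/\beta$.*

*Proof.* The Q-value bound is the definition of $\kappa$. Replacing $Q^\star$ by $\hat Q$ changes the objective in (3) by at most $X$ at every $\pi$, so

$$
|\Omega^*(\hat Q)-\Omega^*(Q^\star)|\le\|\hat Q-Q^\star\|_\infty. \tag{7}
$$

For policies, put $u=\hat\pi-\pi^\star$ and $G(\pi)=\Omega(\pi)-\Omega(\pi^\star)-\omega\langle Q^\star,\pi-\pi^\star\rangle$. The function $G$ is $\beta$-strongly convex and attains its minimum, zero, at $\pi^\star$. Quadratic growth at this minimum and first-order optimality give, respectively,

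$$
\tfrac\beta2\|u\|^2\le G(\hat\pi),\qquad B_\Omega(\hat\pi,\pi^\star)=G(\hat\pi)-\langle\nabla G(\pi^\star),u\rangle\le G(\hat\pi).
$$

Since $\hat\pi$ is optimal for $\hat Q$, we have $\Omega(\hat\pi)-\Omega(\pi^\star)\le\omega\langle\hat Q,u\rangle$. As $\|u\|_1\le2$, it follows that

$$
G(\hat\pi)\le\omega\langle\hat Q-Q^\star,u\rangle\le\omega X\min\{\kappa\|u\|,\,2\}.
$$

Combining the two displays gives first $\|u\|\le2\omega\kappa X/\beta$, and then both bounds on $B_\Omega$. ∎

## B Proof of Theorem 2

Let $X=\|\hat Q_T(s_0,\cdot)-Q^\star(s_0,\cdot)\|_\infty$ and fix $x>0$. We show that

$$
\mathbb P(X\ge x)\le(2K)^He^{-\zeta^HTv},\qquad\text{where }v=\frac{x^2}{2(\sigma^2+x^2)}<\frac12. \tag{8}
$$

Call a leaf $\ell$ *good* if it has been sampled and $|\hat Q_T(\ell)-\mu_\ell|<x$.

**If all leaves are good, then $X<x$.** Take a non-leaf pair $(s,a)$ with child $s'=\tau(s,a)$. Some simulation has gone through $s'$ to a leaf, and only the first visit to $s'$ can stop there. So the last simulation through $(s,a)$ continued past $s'$ and updated $\hat Q(s,a)$ by (5). No estimate at $s'$ has changed since then. Thus $\hat Q_T$ and $Q^\star$ both satisfy (5), and (7) gives

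$$
|\hat Q_T(s,a)-Q^\star(s,a)|\le\max_{a'}|\hat Q_T(s',a')-Q^\star(s',a')|.
$$

Following maximising actions down the tree shows that $X$ is at most the error of some leaf, so $X<x$.

**Each leaf is likely to be good.** Fix a leaf $\ell$. Say that a simulation *heads for* $\ell$ if its trajectory is the path from $s_0$ to $\ell$ or an initial segment of that path. This requires at most $H$ prescribed actions, so it has probability at least $\zeta^H$ given the history. At most $H-1$ such simulations stop early, because each of them stores a new node strictly between $s_0$ and the leaf. With $\lambda=x/\sigma^2$, define

$$
W_t=\begin{cases}
e^{\lambda(\xi_t-x)}&\text{if simulation }t\text{ reaches }\ell,\\
1-v&\text{if it heads for }\ell\text{ but stops early},\\
1&\text{otherwise.}
\end{cases}
$$

In the first case, (2) bounds the mean of $W_t$, given the history and the trajectory, by

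$$
e^{-x^2/(2\sigma^2)}\le\frac1{1+x^2/(2\sigma^2)}=1-\frac{x^2}{2\sigma^2+x^2}\le1-v.
$$

So this conditional mean is at most $1-v$ whenever the simulation heads for $\ell$. Hence $\mathbb E[W_t\mid\mathcal H_t]\le1-\zeta^Hv$, and the tower rule gives

$$
\mathbb E[W_1\cdots W_T]\le e^{-\zeta^HTv}.
$$

Suppose that $\ell$ is unsampled, or that $\hat Q_T(\ell)\ge\mu_\ell+x$. In either case the sum of $\xi_t-x$ over the simulations reaching $\ell$ is non-negative, so $W_1\cdots W_T\ge(1-v)^{H-1}\ge2^{1-H}$. By Markov's inequality, this event has probability at most $2^{H-1}e^{-\zeta^HTv}$. Replacing $\xi_t$ by $-\xi_t$ gives the same bound for the lower tail. A union bound over the two tails and the $K^H$ leaves proves (8).

**Conclusion.** By Lemma 4, $\mathcal{SRR}^{f,D}_T\le cX$, so (8) with $x=\epsilon/c$ gives (6). If $\epsilon\le C_3\zeta$, then $2(c^2\sigma^2+\epsilon^2)\le C_2\le K^{2H}C_2$. For $T\ge2$ we also have $(2K)^H\le(KT)^H$, and (1) follows. For $T=1$, the right side of (1) is at least $2e^{-1/2}>1$. ∎

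**Remark 1 (Comparison with prior proofs).** Vucetic et al. (2026) bound visit counts by the Azuma–Hoeffding inequality and rewards by Hoeffding's inequality. Merging the two exponents is what requires $\epsilon\le C_3\zeta$. At each level they take a union bound over the possible counts, which produces $T^H$, and divide the tolerance among the children, which produces $K^{2H}$. They then unroll two recursions for the constants. Painter et al. (2023, proof outline of Theorem 4.2) first show that exponential bounds can be transferred between the counts of a node, its actions and its children, and then induct on depth. The proof above needs none of these steps.

## C Deferred proofs

Keep $X$ as in Appendix B. By Lemma 4 and the inequality $\mathbb E[X]\le\mathbb E[X^2]^{1/2}$, the bounds (4) follow once $\mathbb E[X^2]\le\rho_T^2$.

For $b>0$, set $\theta=2(\sigma^2+b^2)/(\zeta^HT)$. By (8), $\mathbb P(X^2\ge y)\le(2K)^He^{-y/\theta}$ for $0<y\le b^2$. Therefore

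$$
\mathbb E\left[\min\{X,b\}^2\right]\le\int_0^\infty\min\left\{1,(2K)^He^{-y/\theta}\right\}dy=\frac{2(\sigma^2+b^2)(1+H\ln2K)}{\zeta^HT}. \tag{9}
$$

### C.1 Proof of Corollary 3

Take $b=2R_{\max}$ in (9). Since action probabilities sum to one, $\zeta\le1/K$, and uniform sampling attains this value. ∎

### C.2 Proof of Theorem 1

Now $H=1$. The error of each action is either a default error or an average of noise terms, so $X^4\le M^4+\sum_{t\le T}\xi_t^4$. By (2) and Markov's inequality, $\mathbb P(\xi_t^2\ge y)\le2e^{-y/(2\sigma^2)}$. Integrating against $2y\,dy$ gives $\mathbb E[\xi_t^4]\le16\sigma^4$. The Cauchy–Schwarz inequality and (8) at $x=\sigma$ then yield

$$
\mathbb E\left[X^2\,\mathbb I(X>\sigma)\right]\le\sqrt{\mathbb E[X^4]\,\mathbb P(X\ge\sigma)}\le(M^2+4\sigma^2\sqrt T)\sqrt{2K}\,e^{-\zeta T/8}.
$$

The assumption $T\ge\zeta^{-2}$ gives $\sqrt T\le\zeta T$ and $K\le1/\zeta\le\zeta T$. Adding (9) with $b=\sigma$ proves $\mathbb E[X^2]\le\rho_T^2$. The stated order of $\rho_T^2$ holds because $m^{5/2}e^{-m/8}$ is bounded for $m=\zeta T\ge1$. ∎
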